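# Class Hopping in High-Dimensional Guided Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) with exponentially many classes has been described by a heuristic mean-field theory that averages over the competing classes. We prove that every high-dimensional limit of the sampler solves an explicit one-coordinate system, in which individual competitors can take over the drift. This holds for bounded schedules $w$ of either sign, for Gaussian mixtures, and for a general family of non-Gaussian product classes. For all these data, mean-field theory breaks down at the line $w=-\lambda/2$, where $\lambda$ is the condensation parameter of a Random Energy Model. Above the line it is exact. Below it, a condensed sampler is captured by one class at a time and hops between classes. We give an explicit rule for the hops, and show that even constant guidance can produce infinitely many. As an application, a deep final negative-guidance window either has no effect or loses the prompted class, while a shallow one can increase alignment and diversity within that class.

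## 1 Introduction

Diffusion models produce a sample by running a noising process backwards [3]. To make the sample follow a prompt, one usually applies CFG [2], which adds to the conditional score $w$ times its difference from the unconditional score. Positive $w$ improves adherence to the prompt and lowers diversity.

Ventura, Achilli, Ambrogioni and Lucibello [1] argued that this distortion survives in dimension $d\to\infty$ when there are $e^{\beta d}$ classes. They proposed to restore diversity by ending the schedule with a window of negative $w$. Their analysis replaces the potential created by the competing classes with its average. They leave open an asymptotically exact theory, its extension to non-Gaussian data, and a systematic account of negative guidance.

These questions are linked. When $w<0$, the sampler is attracted to the competitors that are currently most likely, which makes them more likely still. An averaged potential cannot register this feedback. We determine when the feedback wins and what dynamics follows.

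### 1.1 Related Works

**Guidance schedules.** Guidance is often restricted to an interval [4] or optimized over time [5]. The negative window of [1] is analyzed there only for classes so dense that they never separate. Its experimental version sets $w=-1$ inside the window.

**Analytical works in finite dimension.** Distortions have been computed for Gaussians and for mixtures with few components [6, 7, 8, 9]. Li and Jiao [10] study the classifier probability along guided paths by martingale methods. Our identity (8) is in the same spirit.

**Statistical physics in large dimension.** Biroli et al. [12] describe the collapse of unguided diffusion through the Random Energy Model (REM) [11], and [14] treats speciation for non-Gaussian classes. Pavasovic et al. [13] find no asymptotic distortion for two classes. The closest work is [1], from which we take the Gaussian model and the REM description of the competitors. A transition at which one particle takes all the weight is known for rank-based diffusions in equilibrium [15]. Our proof combines the cavity idea [17], Girsanov's theorem as used for spin-glass dynamics [18], and the martingale approach to mean-field limits [19].

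### 1.2 Our contributions

1. We derive the limiting equations for signed schedules and non-Gaussian data (Result 1), and locate the boundary of validity of mean-field theory (Result 2).
2. We solve the dynamics beyond this boundary whenever its switches are transversal (Result 3). We also exhibit an infinite cascade of captures in the model of [1] (Result 4).
3. We determine the effect of deep and shallow negative windows on separated classes (Result 5).

All proofs are in the Appendices.

## 2 Guided Diffusion with Many Classes

Let $\pi$ be a law on an alphabet $\mathcal A$, and attach to each letter $a$ a law $\rho_a$ on $\mathbb R$. Fix $\beta,\sigma>0$ and put $M=\lfloor e^{\beta d}\rfloor$. The classes are equally likely words $c^0,\dots,c^M\in\mathcal A^d$, whose letters are drawn independently from $\pi$. Their densities are

$$P(x|c)=\prod_{i=1}^d\big(\rho_{c_i}*\mathcal N(0,\sigma^2)\big)(x_i).\tag{1}$$

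Class $0$ is the *target* and the others are *competitors*. We treat two cases.

- **(G)** $\mathcal A=\mathbb R$, $\pi=\mathcal N(0,1)$ and $\rho_a=\delta_a$. This is the mixture of [1].
- **(B)** $\mathcal A$ is the compact space of all laws on $[-R,R]$, $\rho_a=a$, and $\pi$ is any law other than a point mass. Classes may then be multimodal, and may differ only in higher moments.

CFG runs the variance-exploding reverse SDE from $t=\infty$, with score $(1+w)\nabla\log P_t(x|c^0)-w\nabla\log P_t(x)$. We use the stochastic localization variables $\gamma=1/(\sigma^2+t)$ and $y=\gamma x$ [16]. Sampling then runs from $\gamma=0$ to $\Gamma=\sigma^{-2}$. The schedule $w(\gamma)$ is bounded and right-continuous, and does not depend on $d$.

Define

$$L(a,y,\gamma)=\log\int e^{yz-\gamma z^2/2}\rho_a(dz),\qquad m=\partial_yL.$$

The *level* of class $k$, the free energy and the posterior probabilities are

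$$\ell_k=\frac1d\sum_iL(c_i^k,y_i,\gamma),\qquad f=\frac1d\log\sum_ke^{d\ell_k},\qquad p_k=e^{d(\ell_k-f)}.\tag{2}$$

Put $m_k=(m(c^k_i,y_i,\gamma))_{i\le d}$ and $\bar m=\sum_kp_km_k$. The two scores equal $\gamma(m_0-x)$ and $\gamma(\bar m-x)$, so the sampler becomes

$$\mathrm dy=\big[(1+w)m_0-w\bar m\big]\mathrm d\gamma+\mathrm dB,\qquad y_0=0.\tag{3}$$

Its output is $y_\Gamma/\Gamma$. We write $\langle u,u'\rangle$ for $d^{-1}\sum_iu_iu'_i$ in the case of vectors and for $\mathbb E\,uu'$ in the case of scalar random variables. The associated norm is $\|\cdot\|$.

## 3 Exact Dynamics of CFG

### 3.1 The Effective Process

Most competitors matter only collectively. We call them the *bulk* and denote it by $*$. For $0<\nu\le1$, set

$$\Psi_\nu(y,\gamma)=\frac1\nu\log\int e^{\nu L}\,d\pi,\qquad \pi_\nu(da|y)=e^{\nu(L-\Psi_\nu)}\pi(da).$$

For a square-integrable scalar $Y$, let $K(\nu)=\mathbb E\,\mathrm{KL}(\pi_\nu(\cdot|Y)\,\|\,\pi)$. The REM quantities are

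$$\lambda=\max\{\nu\le1:K(\nu)\le\beta\},\qquad \ell_*=\frac\beta\lambda+\mathbb E\Psi_\lambda(Y,\gamma),\tag{4}$$

$$m_*=\int m(a,Y,\gamma)\,\pi_\lambda(da|Y),\qquad v=\mathbb E\operatorname{Var}_{\pi_\lambda(\cdot|Y)}m.\tag{5}$$

The bulk is *condensed* if $K(1)\ge\beta$. At finite $d$ we use the same definitions, with $Y$ a uniformly chosen coordinate of $y$.

An **effective solution** consists of the following objects.

- A scalar Brownian motion $B$ in some filtration, and a continuous adapted process $Y$ with $\mathbb E\sup Y^2<\infty$.
- A finite or countable set $J\ni0$, deterministic *birth times* $\tau_j$, and random letters $A_j$ known at time $\tau_j$. Here $\tau_0=0$ and $A_0\sim\pi$.
- Deterministic weights $q_\alpha(\gamma)\ge0$ on the *states* $\alpha\in J\cup\{*\}$, summing to one. For $j\ne0$ we require $\tau_j=\inf\{\gamma:\int_0^\gamma q_j>0\}<\Gamma$.

For $j\in J$ put $m_j=m(A_j,Y,\gamma)$ and $\ell_j=\mathbb EL(A_j,Y,\gamma)$. Also put

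$$\tilde m=\sum_\alpha q_\alpha m_\alpha,\qquad V=\sum_\alpha q_\alpha\|m_\alpha-\tilde m\|^2,\qquad H=V+(1-\lambda)q_*v.$$

Let $f$ be the supremum of $\ell_*$ and of the levels of the classes already born. Four conditions must hold.

**(E1)** $\mathrm dY=[(1+w)m_0-w\tilde m]\,\mathrm d\gamma+\mathrm dB$ and $Y_0=0$.

**(E2)** For almost every $\gamma$, $q_\alpha=0$ unless $\ell_\alpha=f$.

**(E3)** When a class $j\ne0$ is born, the bulk is condensed and $\ell_j=\ell_*=f$. Given $Y_{[0,\tau_j]}$ and all other letters born no later, $A_j$ has law $\pi_\lambda(\cdot|Y_{\tau_j})$.

**(E4)** For almost every $\gamma$, $H\le(1+2w)_+(V+q_*v)$.

To compare this with the sampler, let $\Pi_k(\gamma)=\int_0^\gamma p_k$. Put $k_0=0$ and list the competitors as $k_1,k_2,\dots$ by decreasing $\Pi_k(\Gamma)$. The *record* of a run consists of $f$, the functions $\Pi_{k_j}$, and the empirical law of $(y_i(\cdot),c_i^{k_0},c_i^{k_1},\dots)$ over $i\le d$. We use the uniform topology for functions, the weak topology for laws, and the product topology in $j$. Probabilities refer to both the words and the noise.

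**Result 1 (The high-dimensional limit).** *In cases (G) and (B), the records are tight as $d\to\infty$, and every limit point is almost surely an effective solution. In it, $\int_0^\gamma q_j$ is the limit of $\Pi_{k_j}(\gamma)$, and competitors of zero limiting weight are discarded. Coordinate averages of continuous functions of at most quadratic growth converge along with the record.*

### 3.2 The Instability Line

With $b=(1+w)m_0-w\tilde m$, Itô's formula shows that the level of a state $\alpha$ moves with velocity

$$U_\alpha(\tilde m)=\langle m_\alpha,b\rangle-\tfrac12\|m_\alpha\|^2-\tfrac12(1-\lambda)v\,\mathbf 1_{\alpha=*}.\tag{6}$$

Just after the birth of a competitor $j$, this gives

$$\dot\ell_j-\dot\ell_*=-\Big(wq_j+\frac\lambda2\Big)v+o(1).\tag{7}$$

The first term is what the class gains by attracting the sample. The second is the advantage of the bulk, which keeps supplying classes aligned with the newest noise. We call the bulk *stable* if it is uncondensed or if $w>-\lambda/2$.

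Say that a state *drives* when its weight is one. In the *mean-field solution*, the bulk drives until the *speciation time* $\gamma_s$ at which $\ell_0$ first reaches $\ell_*$, and the target drives afterwards. We put $\gamma_s=\infty$ if this never happens. In case (G) this is the averaged dynamics of [1], with its condensed branch retained.

**Result 2 (Mean-field theory ends at $w=-\lambda/2$).** *Every effective solution has the following properties.*

1. *No competitor is born while the bulk is stable.*
2. *At almost every time with $\lambda<1$ and $w<-\lambda/2$, a single class drives.*

*Now evaluate $\lambda$ along the mean-field solution.*

3. *Suppose that the bulk is stable up to and including time $\min(\gamma_s,\Gamma)$, and that $w(\gamma_s)>-1/2$ if $\gamma_s<\Gamma$. Then the sampler converges in probability to the mean-field solution.*
4. *Suppose that $\lambda<1$ and $w<-\lambda/2$ at some time before $\min(\gamma_s,\Gamma)$. Then every effective solution contains a competitor.*

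In particular, mean-field theory is exact for every nonnegative schedule.

### 3.3 Hopping between Classes

Call the bulk *strictly unstable* if $w<-\lambda/2$ and one of the following holds: $K(1)>\beta$, or $K(1)=\beta$ and $K(1)$ has positive right derivative when the bulk drives.

The *hopping rule* starts with the bulk driving. The current state $\alpha$ drives until another level reaches $\ell_\alpha$ or, if $\alpha=*$, until the bulk ceases to be stable. There are then two possible switches.

- **Overtaking.** Exactly one other state $\alpha'$ is at the top, and $U_{\alpha'}>U_\alpha$ both at $\tilde m=m_\alpha$ and at $\tilde m=m_{\alpha'}$. If the bulk is one of the two states, it is stable. Then $\alpha'$ drives next.
- **Capture.** The bulk is strictly unstable. It is either alone at the top, or it is the only state reaching the driving class and satisfies the two strict inequalities above. Then one new letter is drawn according to (E3), and its class drives next.

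If neither case applies, the rule stops.

**Result 3 (The hopping rule is exact).** *If the rule reaches time $\gamma_1$ with finitely many switches, then every effective solution agrees with it on $[0,\gamma_1)$. If $\gamma_1=\Gamma$, the sampler converges in probability to this solution, up to the labelling of competitors.*

### 3.4 An Infinite Cascade

The dynamics can also cross the instability line continuously. A class born at the crossing has no first-order advantage over the bulk. If it loses at second order, it cannot drive. By Result 2 the bulk cannot drive either, and so there is no first captured class.

**Result 4 (Infinitely many captures).** *In case (G), fix a constant $w\in(-\frac12,-\frac14)$. Let $\beta$ be sufficiently large and let $\sigma^2\le e^{-2\beta}/2$. Then every effective solution contains infinitely many competitors. Their birth times accumulate from the right at a deterministic time $\gamma_c$, where $\gamma_c\sim e^{2\beta}/(2|w|)$ as $\beta\to\infty$. If $\sigma$ is small enough, the target nevertheless drives at the end.*

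Thus, for every $n$, the total posterior weight $\Pi_{k_n}(\Gamma)$ of the $n$-th heaviest wrong class stays bounded away from zero in probability as $d\to\infty$.

## 4 Evaluating Negative-Guidance Windows

The gap $\ell_0-f$ is the limit of $d^{-1}\log p_0$. It satisfies

$$\frac{\mathrm d}{\mathrm d\gamma}(\ell_0-f)=\Big(\frac12+w\Big)\|m_0-\tilde m\|^2+\frac H2.\tag{8}$$

By (E4), $H=0$ when $w\le-1/2$, so the target cannot gain ground in such a window.

In case (G) we measure alignment and diversity by the single-sample forms of the estimators in [1]. With $X=Y/\gamma$, these are

$$\delta_\mu=\langle X_\Gamma,A_0\rangle-1,\qquad \delta_{\sigma^2}=\sigma^{-2}\big(\|X_\Gamma\|^2-\langle X_\Gamma,A_0\rangle^2\big)-1.$$

The aim of [1] is to make both positive. The classes are separated at the end of sampling when $\beta<\frac12\log(1+\Gamma)$.

**Result 5 (Deep and shallow windows).**

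1. *In case (G) or (B), let $w\ge0$ before $\gamma_1$ and $w\le-1/2$ from $\gamma_1$ on. If $\gamma_s<\gamma_1$, the window has no effect on the limit. If $\gamma_s>\gamma_1$, the final posterior probability of the target is exponentially small in $d$, with probability tending to one.*
2. *In case (G), take $\beta=1$ and $\sigma^2=1/24$, with $w=4$ for $\gamma<1$ and $w=-1$ afterwards. Then $\delta_\mu>0$ and $\delta_{\sigma^2}>10$, but the sample belongs to a competitor.*
3. *In case (G) with separated classes, there is a schedule $w=\epsilon(\gamma^\circ-\gamma)$, with $\epsilon>0$, for which $\delta_\mu>0$, $\delta_{\sigma^2}>0$, and the sample belongs to the target.*

Here a sample belongs to a class if that class has final posterior probability tending to one. The proposal of [1] can therefore work for separated classes. However, the two estimators alone do not distinguish diversity within a class from a change of class.

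## 5 Conclusions

With exponentially many classes, guided diffusion reduces to a scalar process driven by the target, the bulk, and the competitors that have captured it. Averaging over competitors is exact above the line $w=-\lambda/2$. Below that line, in the condensed phase, individual classes govern the sampler, and infinitely many of them may be needed to describe the limit.

**Limitations & Future Work.** We assume exact scores, the stochastic sampler, product classes and bounded schedules. The schedule of [1] that is linear in $t$ is covered once it is capped at large noise. Result 1 needs no transversality, but we prove uniqueness only for as long as the hopping rule applies. We do not know whether the limit is unique after the cascade in Result 4 begins.

# Appendices

## A Properties of the Effective Equations

In Appendices A–C, the constants $C,c>0$ may depend on the model, on $\sup|w|$ and on a bound for $\|Y\|$, but not on $d$.

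In case (B), $|L|\le C(1+|y|)$ and the derivatives of $L$ are bounded. In case (G), $L=ay-\gamma a^2/2$ and $m=a$. With $s=1/(1+\nu\gamma)$, we then have $\pi_\nu=\mathcal N(\nu sy,s)$ and $\operatorname{Var}_\nu L=s^3y^2+\gamma^2s^2/2$. Hence in both cases

$$|\partial_ym|+|\partial_\gamma m|+\operatorname{Var}_\nu m\le C,\qquad \operatorname{Var}_\nu L+\int(m^2+|\partial_\gamma L|)\,d\pi_\nu\le C(1+y^2).\tag{9}$$

Direct calculation gives

$$K'(\nu)=\nu\,\mathbb E\operatorname{Var}_\nu L,\qquad \mathbb E\!\int L\,d\pi_\nu=\mathbb E\Psi_\nu+\frac{K(\nu)}\nu,\qquad \partial_\nu\Big(\frac\beta\nu+\mathbb E\Psi_\nu\Big)=\frac{K(\nu)-\beta}{\nu^2}.\tag{10}$$

Thus $\ell_*=\min_{\nu\le1}(\beta/\nu+\mathbb E\Psi_\nu)$. Since $K(\nu)\le C\nu^2$, we have $\lambda\ge c$. The function $K$ is strictly increasing or identically zero. It follows that $\lambda$ is continuous in $\gamma$ and in the law of $Y$, under weak convergence together with convergence of second moments.

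**Lemma 1.** *The map $Y\mapsto m_*$ is Lipschitz on bounded subsets of $L^2$, uniformly in $\gamma$. Consequently, when a prescribed state drives, (E1) has a solution whose law is determined by the initial joint law of $Y$ and the letters.*

*Proof.* By (9), the $y$-derivative of $\int m\,d\pi_\nu$ is bounded. Its $\nu$-derivative is $\operatorname{Cov}_\nu(m,L)=O(1+|y|)$. It therefore suffices to show that $\lambda$ is Lipschitz.

We claim that $K'(\nu)\ge c$ whenever $K(\nu)\ge\beta$. In case (G), the variances $\operatorname{Var}_\nu L$ for different $\nu$ are comparable, so $K\le CK'$. In case (B), they are comparable on $|Y|\le T$. The complement contributes at most $C\,\mathbb E[1+|Y|;|Y|>T]\le\beta/2$ to $K$, if $T$ is large. This proves the claim.

Next, $\partial_y\mathrm{KL}=\nu^2\operatorname{Cov}_\nu(m,L)$, so $K(\nu)$ is Lipschitz in $Y$. If $Y,Y'$ have parameters $\lambda<\lambda'$, then

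$$c(\lambda'-\lambda)\le K_Y(\lambda')-\beta\le K_Y(\lambda')-K_{Y'}(\lambda')\le C\|Y-Y'\|.$$

The last assertion follows by Picard iteration, since $\|m_*\|$ grows at most linearly in $\|Y\|$. ∎

**Lemma 2.** *Under (E1)–(E3), the levels and $f$ are uniformly Lipschitz, and $\dot\ell_\alpha=U_\alpha(\tilde m)$ almost everywhere after birth. Moreover (8) holds, and*

$$\dot f=\langle\tilde m,b\rangle-\tfrac12\|\tilde m\|^2-\tfrac12H.\tag{11}$$

*For $\gamma>0$ we have $v>0$, and the variables $m_*$ and $m_j$ with $\tau_j<\gamma$ are pairwise distinct in $L^2$.*

*Proof.* The norms $\|m_j\|$ are uniformly bounded, by (E3) in case (G). Let $\mathcal D=\partial_\gamma+\frac12\partial_y^2$. Since $\mathcal De^L=0$,

$$\mathcal DL=-\tfrac12m^2,\qquad \mathcal D\Psi_\nu=-\tfrac12\Big(\int m\,d\pi_\nu\Big)^2-\tfrac12(1-\nu)\operatorname{Var}_\nu m.$$

Itô's formula gives the velocity of $\ell_j$, and that of $\mathbb E\Psi_\nu$ for fixed $\nu$. An increment of $\ell_*$ lies between the increments of $\mathbb E\Psi_\nu$ for the minimizers $\nu$ at its two endpoints. Continuity of $\lambda$ then gives the velocity of $\ell_*$.

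Each competitor starts at level $\ell_*$, so $f$ is Lipschitz. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Hence (E2) gives $\dot f=\sum_\alpha q_\alpha\dot\ell_\alpha$, which is (11). Subtracting (11) from $U_0$ gives (8).

For the last assertion, consider two distinct classes. Given the earlier letter, the later one has a law equivalent to $\pi$. So the two letters are not almost surely equal, and no letter is constant.

In case (B) the drift is bounded. By Girsanov's theorem, $Y_\gamma$ has full support given the past at any earlier time. The continuous function $m(a,\cdot,\gamma)$ determines $a$. Thus $m_i=m_j$ would force $A_i=A_j$, while $m_j=m_*$ would make $A_j$ constant, and $v=0$ would make $\pi$ a point mass.

In case (G), $v=1/(1+\lambda\gamma)$ and $m_*$ is a positive multiple of $Y_\gamma$. For small $h>0$, $Y_\gamma$ has covariance $h+o(h)$ with $B_\gamma-B_{\gamma-h}$. The variable $m_j=A_j$ has covariance zero with this increment. ∎

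## B Proof of Result 1

We write "w.h.p." for "with probability tending to one". In case (G), a union bound gives $\max_k\|c^k\|\le C$ w.h.p. Thus in both cases the event

$$\Omega=\Big\{\sup_{k,\gamma}\|m_k\|\le C,\ \sup_\gamma\|y_\gamma\|\le C\Big\}$$

holds w.h.p.

### B.1 A uniform lower bound

**Lemma 3.** *For each $\delta>0$, w.h.p. $f\ge\ell_*-\delta$ at all times.*

*Proof.* Fix a deterministic pair $(y,\gamma)$ with $\|y\|\le C$, and let $\delta<\beta/2$. Let $\nu\ge c$ be the parameter in (4) when $\beta$ is replaced by $\beta-\delta$.

Under $\bigotimes_i\pi_\nu(\cdot|y_i)$, the level of a word has mean $\bar\ell=\mathbb E\Psi_\nu+K(\nu)/\nu$ and variance $O(1/d)$. The set $S$ of words with level within $\delta/2$ of $\bar\ell$ therefore has tilted probability at least $1/2$. On $S$, the density of the tilted law is at most $e^{d(K(\nu)+\delta/2)}$.

The number of competitors in $S$ is thus binomial, with mean at least

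$$\tfrac12Me^{-d(K(\nu)+\delta/2)}\ge\tfrac14e^{d\delta/2}.$$

It exceeds half its mean except with probability $\exp(-ce^{d\delta/2})$. In that case

$$f\ge\beta-\delta-K(\nu)+\bar\ell-o(1)=\frac{\beta-\delta}\nu+\mathbb E\Psi_\nu-o(1)\ge\ell_*-C\delta.$$

The equality holds because either $\nu=1$ or $K(\nu)=\beta-\delta$.

On $\Omega$, both $f$ and $\ell_*$ are uniformly Lipschitz in $(y,\gamma)$, by (9). A union bound over a $\delta$-net of size $(C/\delta)^{d+1}$, followed by a rescaling of $\delta$, completes the proof. ∎

### B.2 The cavity estimate

We next show that a class with little accumulated weight behaves like a draw from $\pi_\lambda$. This holds even if its current posterior probability is large.

A *test* is a family of functions $g_i(a)$, $i\le d$, determined by $\gamma$, $y_{[0,\gamma]}$, $c^0$ and a tuple of words $c^{j_1},\dots,c^{j_r}$. We allow three kinds:

- uniformly bounded functions;
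- $g_i(a)=u_i\,m(a,y_i,\gamma)$, where $\|u\|\le C$ on $\Omega$;
- $g_i(a)=m(a,y_i,\gamma)^2$.

Let $\bar g_i=\int g_i\,d\pi_\lambda(\cdot|y_i)$ and $\Delta_k=d^{-1}\sum_i(g_i(c_i^k)-\bar g_i)$. Hoeffding's lemma and Gaussian integration give, on $\Omega$ and for $|t|\le1/4$,

$$\Lambda(t):=\sum_i\log\int e^{t(g_i-\bar g_i)}d\pi_\lambda(\cdot|y_i)\le Ct^2d.\tag{12}$$

**Lemma 4.** *Fix a test, $0<\epsilon<2^{-8}$ and $\eta>0$. W.h.p., simultaneously for all tuples,*

$$\int_0^\Gamma\mathbf 1\{\min_n\Pi_{j_n}\ge\eta\}\sum_{\substack{k\notin\{0,j_1,\dots,j_r\}\\ \Pi_k\le\epsilon}}p_k\,\mathbf 1\big\{|\Delta_k|+(f-\ell_*)_+>C\epsilon^{1/4}\big\}\,d\gamma\le e^{-d\sqrt\epsilon}.$$

*The constant $C$ does not depend on $\epsilon$ or $\eta$.*

*Proof.* A superscript $(k)$ means that class $k$ is removed from the unconditional mixture. Under the resulting law $\mathbb P^{(k)}$, the word $c^k$ is independent of the path and of the other words. We have $\bar m-\bar m^{(k)}=p_k(m_k-\bar m^{(k)})$. By Girsanov's theorem, the density $Z_k$ of $\mathbb P$ with respect to $\mathbb P^{(k)}$ up to time $\gamma$ satisfies

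$$\log Z_k=N_k+\tfrac12[N_k],\qquad [N_k]\le Cd\,\Pi_k\ \text{ on }\Omega,$$

where $N_k$ is a continuous $\mathbb P$-martingale. The probability that $N_k\ge x$ at some time when $[N_k]\le z$ is at most $e^{-x^2/2z}$. Take $z=C\epsilon d$, and take $x$ to be a large multiple of $d\sqrt\epsilon$. A union bound over $k$ shows that w.h.p.

$$Z_k\le e^{Cd\sqrt\epsilon}\quad\text{for all }k,\gamma\text{ with }\Pi_k(\gamma)\le\epsilon.\tag{13}$$

Now define

$$W_k=\sum_{j_1,\dots,j_r\ne k}\ \prod_{n=1}^r\frac{\Pi^{(k)}_{j_n}}\Gamma\ \exp\big\{d\lambda(\ell_k-\ell_*)+d\beta+td\Delta_k-\Lambda(t)\big\}.$$

By (4), $\exp\{d\lambda(\ell_k-\ell_*)+d\beta\}$ is the density of $\bigotimes_i\pi_\lambda(\cdot|y_i)$ at $c^k$. So each exponential has mean one when $c^k$ is integrated out under $\mathbb P^{(k)}$. The prefactors do not depend on $c^k$ and sum to at most one. Hence $\mathbb E[W_k/Z_k]\le1$ at every time. By Markov's inequality, w.h.p.

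$$\int_0^\Gamma\sum_{k\ge1}\frac{W_k}{Z_k}\,d\gamma\le dM.$$

Use (12), (13), the inequality $\Pi^{(k)}_j\ge\Pi_j$, and $p_k\le p_k^\lambda=e^{d\lambda(\ell_k-f)}$. With the same restrictions on $\gamma$ and $k$ as in the statement, we obtain for large $d$

$$\int\sum_kp_k\,e^{td\Delta_k+d\lambda(f-\ell_*)}\,d\gamma\le e^{Cd(\sqrt\epsilon+t^2)}.$$

Taking $t=0$ controls $(f-\ell_*)_+$, because $\lambda\ge c$. Taking $t=\pm\epsilon^{1/4}$ controls $|\Delta_k|$, because $f-\ell_*\ge-\sqrt\epsilon$ by Lemma 3. ∎

### B.3 Passing to the limit

**Tightness.** In case (B) the coordinate drifts are bounded and $\mathcal A$ is compact. In case (G), the model and the ranking of the classes are rotation invariant. A rotation-invariant vector $u$ with $\|u\|\le C$ satisfies $\mathbb E\,d^{-1}\sum_iu_i^4\le3C^4$. Apply this on $\Omega$ to each $c^{k_j}$ and to the drift in (3).

In both cases we obtain

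$$\mathbb E\,\mathbf 1_\Omega\frac1d\sum_i\sup_\gamma y_i^4\le C,\qquad \mathbb E\,\mathbf 1_\Omega\frac1d\sum_i|y_i(\gamma)-y_i(\gamma')|^4\le C|\gamma-\gamma'|^2.$$

The empirical laws and their fourth moments are therefore tight. The functions $\Pi_k$ are 1-Lipschitz. Since $\sum_ke^{d\ell_k}$ is annihilated by $\partial_\gamma+\frac12\Delta_y$, Itô's formula gives

$$f_\gamma=\beta+\int_0^\gamma\Big[(1+w)\langle m_0,\bar m\rangle-\big(w+\tfrac12\big)\|\bar m\|^2\Big]+o(1),\tag{14}$$

uniformly in probability. Indeed, the martingale term has quadratic variation $O(1/d)$. Thus $f$ is tight as well.

Take a subsequence that converges in law. By Skorokhod's theorem we may assume that the records and the fourth moments converge almost surely. Below we use only countably many tests and rational parameters. Along a further subsequence, all the corresponding w.h.p. statements eventually hold. Fix such a realization.

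Bounded fourth moments imply that averages of continuous functions of quadratic growth converge, uniformly in time. This includes all the levels, and $\lambda$ converges uniformly too. Each $p_{k_j}$ converges weak-$*$ in $L^\infty[0,\Gamma]$ to some $q_j$. Put $q_*=1-\sum_jq_j$, and define $J$ and the $\tau_j$ from these weights. For now, $f$ denotes the limit of the free energy.

**Condition (E2).** By (2) and Lemma 3, $f$ dominates every level. By (2), $q_j=0$ almost everywhere on $\{\ell_j<f\}$. Every class outside $k_0,\dots,k_n$ has $\Pi_k(\Gamma)\le\Gamma/n$. Lemma 4 therefore gives $q_*=0$ on $\{f-\ell_*>Cn^{-1/4}\}$. Let $n\to\infty$.

**Condition (E3).** Fix $j\in J\setminus\{0\}$. Take a bounded continuous test depending on a letter, the stopped coordinate path, and finitely many other letters born no later than $\tau_j$. The discrepancy $\Delta_{k_j}$ converges uniformly to a continuous function $\Delta(\gamma)$.

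Choose a closed interval $I\subset(\tau_j,\tau_j+\epsilon/2)$ with $\int_Iq_j>0$. For large $d$, we have $\Pi_{k_j}\le\epsilon$ on $I$. The other competitors in the test have accumulated weight at least some $\eta>0$ there. Since $\int_Ip_{k_j}$ does not tend to zero, Lemma 4 gives a point of $I$ at which $|\Delta|\le C\epsilon^{1/4}$. Letting $\epsilon\to0$ yields $\Delta(\tau_j)=0$, which is the required conditional law.

By (E2) and continuity, $\ell_j=f$ at $\tau_j$. The conditional law and (10) give $\ell_j=\ell_*-(\beta-K(\lambda))/\lambda$ there. Since $f\ge\ell_*$ and $K(\lambda)\le\beta$, we conclude that $K(\lambda)=\beta$ and $\ell_j=\ell_*=f$.

**Condition (E1).** Split the classes into $k_0,\dots,k_n$ and the rest. For the first group, combine uniform convergence with weak-$*$ convergence. For the rest, apply Lemma 4 with $\epsilon=\Gamma/n$, noting that the $\Delta_k$ are bounded on $\Omega$. Letting $d\to\infty$ and then $n\to\infty$ gives the weak-$*$ limits

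$$\langle u,\bar m\rangle\to\langle u,\tilde m\rangle,\qquad \sum_kp_k\|m_k\|^2\to\|\tilde m\|^2+V+q_*v.\tag{15}$$

Here $u$ may be $m_*$, one of the $m_j$, or a bounded continuous function of the past coordinate path and finitely many letters. The first limit holds at times after the births of the letters involved.

Let $\varphi\in C_c^\infty$ and $\gamma_0<\gamma_1$. Let $G$ be a bounded continuous function of the coordinate path up to $\gamma_0$, the target letter, and finitely many letters born before $\gamma_0$. The term

$$\frac1d\sum_iG_i\int_{\gamma_0}^{\gamma_1}\varphi'(y_i)\,\mathrm dB_i$$

tends to zero in probability, simultaneously for all tuples of competitors with $\Pi_k(\gamma_0)\ge\eta$. This is because there are at most $\Gamma/\eta$ such competitors, they are known at time $\gamma_0$, and the conditional variance is $O(1/d)$.

Itô's formula and (15) now give

$$\mathbb E\,G\Big[\varphi(Y_{\gamma_1})-\varphi(Y_{\gamma_0})-\int_{\gamma_0}^{\gamma_1}\big(b\varphi'(Y)+\tfrac12\varphi''(Y)\big)\Big]=0.$$

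This is the martingale problem for (E1). By continuity it also holds in the right-continuous filtration generated by $Y$ and the letters already born. Hence $Y-\int b$ is a Brownian motion in that filtration.

At almost every time some state has positive weight, so $f$ equals the supremum of the levels. Both functions are continuous, and so they agree everywhere.

**Condition (E4).** Along a further subsequence, $\|\bar m\|^2$ converges weak-$*$ to a function that we write as $\|\tilde m\|^2+\chi$. Jensen's inequality and (15) give $\chi\le V+q_*v$.

For any finite rational combination $u$ of the $m_\alpha$, we have $\|\bar m\|^2\ge2\langle u,\bar m\rangle-\|u\|^2$. By (15), $\chi\ge-\|u-\tilde m\|^2$ almost everywhere after the births involved. Approximating $\tilde m$ by such combinations gives $\chi\ge0$.

The limit of (14) is

$$\dot f=\langle\tilde m,b\rangle-\tfrac12\|\tilde m\|^2-\big(w+\tfrac12\big)\chi.$$

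Comparison with (11) gives $H=(1+2w)\chi$, and (E4) follows. ∎

## C Proofs of Results 2 and 3

### C.1 Dynamics near a given time

Fix an effective solution and $\gamma_0\in(0,\Gamma)$. Call the bulk and the classes born before $\gamma_0$ *old*. Call the classes born in $[\gamma_0,\gamma_0+\delta]$ *new*. The errors $o(1)$ below are uniform over states and over this interval, as $\delta\to0$.

For a new class $j$, let $\xi_j=(m_j-m_*)(\tau_j)$. By (E3), the $\xi_j$ are orthogonal to each other. They are also orthogonal to all square-integrable functions of $Y_{\gamma_0}$ and the old letters, and $\|\xi_j\|^2=v(\tau_j)$. By (9) and continuity,

$$m_j=m_*(\gamma_0)+\xi_j+o(1),\qquad \tilde m=\tilde m^\circ+\sum_{j\text{ new}}q_j\xi_j+o(1)\quad\text{in }L^2.\tag{16}$$

Here $\tilde m^\circ$ is the convex combination of the old $m_\alpha(\gamma_0)$ obtained by giving all the new weight to the bulk.

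Insert (16) into (6) and use the right-continuity of $w$. Every old state has velocity $U_\alpha(\tilde m^\circ)+o(1)$, with $U_\alpha$ evaluated at $\gamma_0$. Every new class satisfies

$$\dot\ell_j-\dot\ell_*=-wq_jv-\tfrac12v+\tfrac12(1-\lambda)v+o(1),$$

which is (7).

### C.2 Parts 1 and 2 of Result 2

Suppose that $j$ is born at $\gamma_0$. By (E3), the bulk is condensed. If $w>-\lambda/2$ at $\gamma_0$, then $wq_j+\lambda/2$ is bounded below by a positive constant just afterwards. Since $v>0$, (7) gives $\ell_j<\ell_*$ on $(\gamma_0,\gamma_0+\delta)$. So $q_j=0$ there, which contradicts the definition of the birth time. This proves part 1.

If $\lambda<1$ and $w<-\lambda/2$, then $(1+2w)_+<1-\lambda$. Condition (E4) forces $V=0$ and $q_*=0$. The $m_j$ are distinct by Lemma 2, so one class has all the weight. This proves part 2.

### C.3 Result 3

Initially $\ell_*=\beta>0=\ell_0$ and the bulk is uncondensed. Suppose that an effective solution agrees with the rule up to $\gamma_0<\gamma_1$. It suffices to extend the agreement slightly. States strictly below the top remain so for a short time.

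*No switch.* The driving state is strictly on top. No class can be born for a short time: this follows from (E3) if a class drives, and from part 1 of Result 2 if the stable bulk drives. The same state keeps driving, and Lemma 1 applies.

*One state $\alpha'$ reaches the driving state $\alpha$.* Now $\tilde m^\circ$ lies on the segment between $m_\alpha$ and $m_{\alpha'}$. The affine function $U_{\alpha'}-U_\alpha$ is positive on this segment. So $\alpha$ falls strictly below $\alpha'$ immediately, and has no weight. In an overtaking no class is born, for the same reasons as before. Hence $\alpha'$ drives.

*Capture.* By the previous paragraph, only the bulk and the new classes can have weight just after $\gamma_0$. Write $K(1)=\mathbb E\,\kappa(Y,\gamma)$. By Itô's formula, its derivative depends on $\tilde m$ only through $\langle\partial_y\kappa,\tilde m\rangle$. By (16), its right derivative at $\gamma_0$ is therefore the one computed with the bulk driving. Strict instability then gives $\lambda<1$ and $w<-\lambda/2$ on $(\gamma_0,\gamma_0+\delta)$.

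By part 2 of Result 2, a new class drives at almost every time in this interval. Equation (7) gives

$$\dot f-\dot\ell_*=-(w+\lambda/2)v+o(1)>0.$$

So $f>\ell_*$ there, and every new class is born exactly at $\gamma_0$.

For such a class, $f-\ell_j$ starts at zero. Its derivative is zero when $j$ drives, and is $-wv+o(1)>0$ when another class drives. A class that is on top at time $\gamma$ must therefore have driven at almost every time since $\gamma_0$. Hence there is exactly one new class. Its law is given by (E3), and Lemma 1 applies again.

If $\gamma_1=\Gamma$, the effective solution is unique, and Result 1 gives convergence in probability. ∎

### C.4 Parts 3 and 4 of Result 2

From (6),

$$U_0-U_*=\begin{cases}(\frac12+w)\|m_0-m_*\|^2+\frac12(1-\lambda)v,&\tilde m=m_*,\\[2pt] \frac12\|m_0-m_*\|^2+\frac12(1-\lambda)v,&\tilde m=m_0.\end{cases}\tag{17}$$

Under the hypotheses of part 3, there is no switch before $\gamma_s$. If $\gamma_s<\Gamma$, both expressions in (17) are positive at $\gamma_s$, so the target overtakes the bulk. The second expression stays positive, so there are no further switches. Result 3 gives part 3.

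An effective solution without competitors agrees with the mean-field solution before $\gamma_s$. Under the hypothesis of part 4, the bulk would then drive on an interval where $\lambda<1$ and $w<-\lambda/2$. This contradicts part 2. ∎

## D Proofs of Results 4 and 5

In case (G), put $X=Y/\gamma$, $Q=\|X\|^2$ and $s=1/(1+\lambda\gamma)$. Then

$$m_*=(1-s)X,\qquad v=s,\qquad \ell_j=\tfrac\gamma2\big(Q-\|X-A_j\|^2\big).$$

A new letter has the form $(1-s)X+\sqrt s\,e$, with $e$ a standard Gaussian independent of the past.

Let $S(Q)\in(0,1)$ be the root of

$$(1-S)^2Q+S-1-\log S=2\beta.\tag{18}$$

With $s$ in place of $S$, the left side equals $2K(\lambda)$. Hence $s=\max\{S(Q),1/(1+\gamma)\}$. When the bulk is condensed,

$$\ell_*=\tfrac\gamma2\big(Q-D(Q)\big),\qquad D=S^2Q+S,\qquad S'=\frac{S(1-S)}{1+2SQ},\qquad D'=S.\tag{19}$$

### D.1 The cascade

Put $\omega=-w\in(\frac14,\frac12)$ and $\varepsilon=e^{-2\beta}$. Asymptotics are taken as $\varepsilon\to0$, and constants depend only on $\omega$ unless stated otherwise.

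**Reaching the line.** Let the bulk drive on $[0,2/\varepsilon]$, and put $Z=Y-\gamma A_0$. Then

$$\frac{\mathrm d}{\mathrm d\gamma}\|Z\|^2=1+2\omega(1-s)\frac{\|Z\|^2}\gamma-2\omega s\langle Z,A_0\rangle.\tag{20}$$

The right side is at most $1+(\omega+\frac12)\|Z\|^2/\gamma+Cs^2\gamma$, where $\omega+\frac12<1$. Using $s\le1$ gives $\|Z\|^2\le C(\gamma+\gamma^2)$, so $Q\le C$ for $\gamma\ge1$.

By (18), $S\le\varepsilon e^Q$. Hence $s\le C/(1+\gamma)$ on the whole interval, and the bulk is uncondensed for $\gamma\le c/\varepsilon$. Inserting this bound on $s$ gives $\|Z\|^2\le C\gamma$. Equation (20) then becomes

$$\frac{\mathrm d}{\mathrm d\gamma}\|Z\|^2=1+\frac{2\omega\|Z\|^2}\gamma+O\big((1+\gamma)^{-1/2}\big).$$

Consequently, uniformly on $[c/\varepsilon,2/\varepsilon]$,

$$\|Z\|^2\sim\frac\gamma{1-2\omega},\qquad Q\to1,\qquad S\sim\varepsilon,\qquad \lambda=\min\Big\{1,\frac1{\varepsilon\gamma}\Big\}+o(1).$$

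Let $\gamma_c$ be the first time at which $\lambda=2\omega$. Then $\gamma_c\sim1/(2\omega\varepsilon)$, so $\gamma_c<2/\varepsilon\le\Gamma$. The bulk is stable before $\gamma_c$. At $\gamma_c$,

$$\|X-A_0\|^2\sim\frac{2\omega}{1-2\omega}\,\varepsilon,\qquad D(Q)\sim\varepsilon.$$

Since $\omega>1/4$, we have $\ell_0<\ell_*$ there. By (17), this also holds at all earlier times. By Result 3, every effective solution is driven by the bulk up to $\gamma_c$.

**Crossing the line.** Write $X_c$ and $s$ for the values at $\gamma_c$, and put

$$\zeta=(1-\omega)(A_0-X_c)-\omega sX_c,\qquad Q_1=2\langle X_c,\zeta\rangle+\frac1{\gamma_c}=O(\sqrt\varepsilon).$$

In any effective solution, $\gamma\dot Q=2\langle X,b-X\rangle+1/\gamma$. By (16), this tends to $Q_1$ as $\gamma\downarrow\gamma_c$. Since $\lambda=(1-S)/(\gamma S)$, the right derivative of $\log\lambda$ with respect to $\log\gamma$ is

$$-1-\frac{Q_1}{1+2SQ}<0.$$

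Thus $\lambda<2\omega$ just after $\gamma_c$. By Result 2, a competitor drives at almost every such time.

**No first competitor.** Suppose that there is no birth in some interval $(\gamma_c,\gamma_c+\delta)$. The argument comparing $f-\ell_j$ in Appendix C.3 uses only $-wv>0$, and shows that a single class drives just after $\gamma_c$. Its letter is $A_1=(1-s)X_c+\sqrt s\,e$. With $h=1-\gamma_c/\gamma$,

$$X=X_c+h(\zeta+\omega\sqrt s\,e)+N,$$

where $N$ is independent centered noise of variance $h(1-h)/\gamma_c$. Hence $Q=\|X_c\|^2+Q_1h+Q_2h^2$, with

$$Q_2=\|\zeta\|^2+\omega^2s-\frac1{\gamma_c}\sim\Big[\frac{2\omega(1-\omega)^2}{1-2\omega}+\omega^2-2\omega\Big]\varepsilon=\frac{\omega^2\varepsilon}{1-2\omega}.$$

Consider

$$g(h)=\tfrac2\gamma(\ell_1-\ell_*)=D(Q)-Q+2\langle X,A_1\rangle-\|A_1\|^2.$$

The overlap $\langle X,A_1\rangle$ is affine in $h$, with slope $(1-s)\langle X_c,\zeta\rangle+\omega s$. By (19),

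$$g(0)=0,\qquad g'(0)=s(2\omega-\lambda)=0,\qquad g''(0)=S'Q_1^2-2(1-s)Q_2<0,$$

where the last step uses $S'Q_1^2=O(\varepsilon^2)$. So $\ell_1<\ell_*$ while class $1$ drives, contradicting (E2). Every interval $(\gamma_c,\gamma_c+\delta)$ therefore contains a birth.

**Reaching the target.** Equation (18) gives $s\ge e^{-2\beta-1}$ at all times. Hence $\|A_j-A_0\|^2\ge e^{-2\beta-1}$ for every competitor, and $\lambda\le1/2$ for $\gamma\ge2e^{2\beta+1}$. By (8),

$$\frac{\mathrm d}{\mathrm d\gamma}(\ell_0-f)\ge\big(\tfrac12-\omega\big)\sum_\alpha q_\alpha\|m_\alpha-m_0\|^2+\tfrac12(1-\lambda)q_*s\ge0.$$

For $\gamma\ge2e^{2\beta+1}$, the middle expression is at least $c(\beta,\omega)(1-q_0)$. The gap starts at $-\beta$, and $q_0=0$ while it is negative. It therefore reaches zero by a time that does not depend on $\Gamma$. It then stays at zero, which forces $q_0=1$. This proves Result 4. ∎

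### D.2 Negative windows

**Part 1.** The bulk is stable before $\gamma_1$, so the limit is mean-field until then. If $\gamma_s<\gamma_1$, the target stays on top by (17). The drift is then $m_0$, whatever the value of $w$. If $\gamma_s>\gamma_1$, the gap $\ell_0-f$ has a fixed negative value at $\gamma_1$. By (8) and (E4), it is nonincreasing afterwards.

For the other parts, put $\theta=1+\gamma$, $\mu=\langle Y,A_0\rangle$ and $\Sigma=\|Y\|^2-\mu^2$. Then $\delta_\mu=\mu_\Gamma/\Gamma-1$ and $\delta_{\sigma^2}=\Sigma_\Gamma/\Gamma-1$. While the bulk drives,

$$\dot\mu=1+w(1-\lambda s\mu),\qquad \dot\Sigma=1-2w\lambda s\Sigma.\tag{21}$$

Both derivatives equal one while the target drives. Moreover

$$2K(1)=\frac{\|Y\|^2}{\theta^2}+\frac1\theta-1+\log\theta,$$

and when $\lambda=1$,

$$\ell_0-\ell_*=\tfrac12\big[1+\log\theta-\theta\|A_0-Y/\theta\|^2\big]-\beta.$$

**Part 2.** On $[0,1]$, (21) with $\lambda=1$ gives $\mu=\theta-\theta^{-4}$ and $\Sigma\le\gamma$. Both $K(1)$ and $\ell_0-\ell_*+\beta$ are at most $\frac12(1+\log2)<1$. So the uncondensed bulk does drive there.

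Once $w=-1$, we have $\mathrm d(Y/\theta)=\mathrm dB/\theta$, and $K(1)$ has derivative $1/(2\theta)$. Since $\frac12\log(25/2)>1$, a capture occurs before $\Gamma=24$. By (6), the captured class then satisfies $U_1-U_\alpha\ge\frac12\|m_1-m_\alpha\|^2$ for the other states. It stays strictly on top. Its limiting weight is one and all other classes have vanishing weight on a final interval. For $w=-1$ the posterior probabilities are martingales, so its final posterior probability also tends to one.

Composing the two Gaussian stages of the window gives

$$Y_\Gamma/25=Y_1/2+\mathcal N\big(0,\tfrac12-\tfrac1{25}\big),$$

with independent noise. Therefore $\mu_\Gamma=25\cdot\frac{31}{32}>24$ and $\Sigma_\Gamma\ge287.5>11\cdot24$.

**Part 3.** Since $\lambda\ge c$, Result 2 shows that the limit is mean-field for small $\epsilon$. At $\epsilon=0$ we have $\mu=\Sigma=\gamma$ and $K(1)=\frac12\log\theta$. Speciation then occurs at $\gamma_s^0=e^{2\beta}-1<\Gamma$, and $\lambda s=1/\theta$ before that time.

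The crossing is strict by (17). Lemma 1 and Gronwall's inequality therefore give $\gamma_s\to\gamma_s^0$ as $\epsilon\to0$. Put $I_n=\int_0^{\gamma_s^0}\gamma^n\theta^{-1}d\gamma$. Integrating (21),

$$\Gamma\delta_\mu=\epsilon(\gamma^\circ I_0-I_1)+o(\epsilon),\qquad \Gamma\delta_{\sigma^2}=2\epsilon(I_2-\gamma^\circ I_1)+o(\epsilon).$$

By Cauchy–Schwarz, $I_1/I_0<I_2/I_1$. Any $\gamma^\circ$ between these two values makes both distortions positive for small $\epsilon$.

Finally, the target drives after $\gamma_s$, so w.h.p. $p_0$ comes arbitrarily close to one. When $w>-1/2$, Itô's formula shows that $-\log p_0$ is a nonnegative supermartingale, with drift $-d(\frac12+w)\|m_0-\bar m\|^2$. By the maximal inequality, $p_0(\Gamma)\to1$ in probability. This proves Result 5. ∎
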